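# On Minimum Elementary-Triplet Bases with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-graphoid independence relation is commonly stored as a basis, that is, as a list of triplets from which all others follow by the axioms. Even relations with very short descriptions may lack a small basis. In this paper we determine, up to a polynomial, how small an elementary-triplet basis can be made if it may mention formal auxiliary variables, which are discarded after taking the closure. For every relation over $n\ge3$ variables, $n$ plus the minimum size of such a basis lies between $\Omega(\mathrm{Kt}^{1/2})$ and $O(\mathrm{Kt}^4)$, where $\mathrm{Kt}$ is Levin's time-bounded Kolmogorov complexity of the relation. In particular, all Markov networks, chain graphs, ancestral graphs and regular Gaussian distributions have such bases of polynomial size. For ordinary bases we further prove, without complexity assumptions, that for no $\varepsilon>0$ can the minimum size be approximated in polynomial time within a factor $r^{1-\varepsilon}$ from a starting set of $r$ elementary triplets.

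**Keywords:** Independence relations, Elementary triplets, Basis representation, Auxiliary variables, Kolmogorov complexity.

## 1. Introduction

Reasoning under uncertainty relies on knowledge of conditional independence. This knowledge is expressed by *triplets* $\langle A,B\mid C\rangle$, each asserting that the sets of variables $A$ and $B$ are independent given $C$. The triplets that hold in a probability distribution are closed under the *semi-graphoid axioms* [17]. As their number can be exponential, one stores a *basis* and leaves the remaining triplets to be derived.

Much effort has gone into making bases small. Studený [20] introduced bases of dominant triplets, and algorithms for these were developed further in [2, 13]. Peña [18] used the *elementary* triplets, in which $A$ and $B$ are singletons. Bolt and van der Gaag [4] observed that many elementary triplets are redundant. They showed that a single triplet can be replaced by $|A|\cdot|B|$ elementary ones, and asked for algorithms that construct minimum elementary-triplet bases in general. Behind this work lies the question of what bases can achieve: which relations can be represented concisely by triplets and axioms?

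Ordinary bases can be far less concise than graphs. Geiger, Paz and Pearl [7] showed that hiding some variables of a Bayesian network can leave a relation without a basis of polynomial size. Read in the other direction, their result says that additional variables can shorten a basis exponentially. Bayesian networks with hidden variables, however, represent only special relations [17].

In this paper, we study *extended bases*. These are sets of elementary triplets over the given variables and some auxiliary ones, whose closure restricts to exactly the given relation. Our main result is that their minimum size is determined, up to a polynomial, by the time-bounded Kolmogorov complexity of the relation. Thus, a family of relations has extended bases of polynomial size if and only if it has descriptions of polynomial length, of any kind, that can be decoded in exponential time. No graphical, algebraic or axiomatic formalism with exponential-time decoding is more than polynomially more concise. The result is an analogue of Higman's theorem that a finitely generated group embeds in a finitely presented group precisely when it is recursively presented [9].

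The proof shows that additional inference rules can be replaced by triplets, without introducing any unwanted independence among the original variables. The same technique answers the algorithmic question of [4] for ordinary bases: no polynomial-time algorithm finds a minimum basis for all starting sets, or even comes close to one.

Earlier evidence of the strength of the axioms is due to Matúš [15], who showed that derivations can be exponentially long. Auxiliary random variables are used in the proofs that probabilistic implication is undecidable [10, 12]. Those proofs concern distributions. Our results concern derivability by the axioms, and we do not claim that our auxiliary variables can be realised as random variables.

The paper is organised as follows. Section 2 fixes notation and Section 3 gives lower bounds. In Section 4 we replace a single rule by triplets, and in Section 5 we prove the main result. Section 6 addresses ordinary bases, and Section 7 concludes the paper.

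## 2. Preliminaries

Variables are written in lower case and finite sets of variables in upper case. Juxtaposition denotes union. We identify the elementary triplets $\langle a,b\mid T\rangle$ and $\langle b,a\mid T\rangle$, and call $ab$ their *pair*.

**Definition 1** *A set $M$ of elementary triplets is* closed *if, for all distinct $c,x,y$ and all $T$ not containing them,*
$$\langle c,x\mid T\rangle,\ \langle c,y\mid xT\rangle\in M\iff\langle c,y\mid T\rangle,\ \langle c,x\mid yT\rangle\in M .$$
*The* closure *$\widetilde K$ of a set $K$ is the least closed set including it.*

We refer to this equivalence as the *instance* $(c;x,y\mid T)$, with *active* variables $c,x,y$ and *context* $T$. Each side involves both pairs $cx$ and $cy$. If one of these does not occur in $M$, then both sides fail and the instance needs no further checking. In particular, taking the closure creates no new pairs.

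Let $[A,B\mid C]$ be the set of all $\langle a,b\mid T\rangle$ with $a\in A$, $b\in B$ and $C\subseteq T\subseteq ABC\setminus ab$. We use two known facts.

* Taking elementary triplets is a bijection from semi-graphoid relations to closed sets. A triplet $\langle A,B\mid C\rangle$ is in a semi-graphoid relation if and only if $[A,B\mid C]$ is included in the corresponding closed set [14, 18].
* The set $[A,B\mid C]$ is the closure of the $|A|\cdot|B|$ triplets $\langle a_i,b_j\mid a_1\cdots a_{i-1}b_1\cdots b_{j-1}C\rangle$ [4]. We call these its *standard basis*.

In view of the first fact, a *relation* will mean a closed set. The *restriction* $M|_X$ consists of the triplets of $M$ that mention only variables from $X$. Restrictions and intersections of relations are relations. Throughout, $V=\{1,\dots,n\}$ with $n\geq3$.

**Definition 2** *Let $M$ be a relation over $V$. A* basis *for $M$ is a set $K$ of elementary triplets with $\widetilde K=M$. An* extended basis *for $M$ is a set $K$ of elementary triplets over any superset of $V$ with $\widetilde K|_V=M$. The minimum numbers of triplets in these are denoted by $\beta(M)$ and $\beta^*(M)$, respectively.*

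To measure the length of arbitrary descriptions we use Levin's complexity [11]; see also [1]. Fix a universal Turing machine $U$ that simulates every machine with polynomial overhead. The *table* of $M$ is the string with one bit for each of the $\binom n2 2^{n-2}$ elementary triplets over $V$, in lexicographic order.

**Definition 3** *$\mathrm{Kt}(M)$ is the least value of $|\pi|+k$ over all binary programs $\pi$ and integers $k$ such that $U$, run on $\pi$, outputs the table of $M$ and halts within $2^k$ steps.*

The table has more than $2^{n-1}$ bits, so $\mathrm{Kt}(M)\ge n$.

For a relation $M$ over $N$, a new variable $u$ and a set $W$ of new variables, we write
$$M^u=\{\langle x,y\mid uT\rangle:\langle x,y\mid T\rangle\in M\},$$
$$M\oplus W=\{\langle x,y\mid T\rangle\text{ over }NW:\ xy\cap W\ne\varnothing\text{ or }\langle x,y\mid T\cap N\rangle\in M\}.$$
Constructions of this kind are familiar; compare [3].

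**Lemma 4** *(a) The set $M\oplus W$ is closed and restricts to $M$ on $N$.*

*(b) Let $M_1,M_2$ be relations over $N_1,N_2$ with the same restriction to $N_1\cap N_2$. Then $M_1\cup M_2$ is closed and restricts to $M_i$ on $N_i$.*

**Proof** The claims about restrictions are immediate. For (a), consider $(c;x,y\mid T)$. If $c\in W$ or $x,y\in W$, both sides hold. If $x$ is the only active variable in $W$, both sides say that $\langle c,y\mid T\cap N\rangle\in M$; the case of $y$ is symmetric. Otherwise we have an instance for $M$.

For (b), suppose that one side of an instance holds in the union. Its second triplet mentions all variables of the instance and lies in some $M_i$. Its first triplet then is over $N_i$ and so lies in $M_i$ too. The other side thus holds in $M_i$. ∎

## 3. Lower Bounds on Basis Size

We first show that a small extended basis is a short description in the sense of Definition 3.

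**Proposition 5** *For every relation $M$ over $V$, $\mathrm{Kt}(M)=O\big((n+\beta^*(M))^2\big)$.*

**Proof** Let $K$ be an extended basis with $k=\beta^*(M)$ triplets. Let $N$ consist of $V$ and the variables in the pairs of $K$, so that $|N|\le n+2k$. In any derivation step from $K$, the active variables are in $N$. The four triplets of the step hence mention the same variables outside $N$. Triplets over $N$ are therefore derived from triplets over $N$ only, and we may take $K$ to be over $N$. It can then be written, together with $n$, in $O((n+k)^2)$ bits. Its closure is computed by exhaustive application of Definition 1 in time $2^{O(n+k)}$. ∎

For ordinary bases there is no converse, as the following example shows. The argument is the lattice-exclusion argument of [16].

**Example 1** Consider the undirected graph formed by $k$ paths $a-x_i-y_i-b$, so that $n=2k+2$. Let $M$ be its separation relation; then $\mathrm{Kt}(M)=O(n)$.

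Let $S$ contain exactly one of $x_i,y_i$ for each $i$. Let $L_S$ consist of all elementary triplets except the $\langle x,y\mid T\rangle$ with $T\subseteq S$ and $x,y\notin S$. Either side of $(c;x,y\mid T)$ fails in $L_S$ exactly when $T\subseteq S$, $c\notin S$ and $xy\not\subseteq S$. So $L_S$ is closed.

As $\langle a,b\mid S\rangle\in M\setminus L_S$, every basis for $M$ has a triplet outside $L_S$. Its conditioning set equals $S$, since no proper subset of $S$ disconnects the graph. Hence $\beta(M)\ge2^k$. □

## 4. Triplet Sets from Single Rules

In this section we show that an inference rule can be replaced by a small set of triplets. After three preparatory lemmas, Lemma 10 treats rules without premises and Lemma 11 treats rules that change only the pair. Proposition 12 combines these.

**Definition 6** *A* rule *over $N$ consists of a set $Y\subseteq N$ and elementary triplets $\langle a_i,b_i\mid C_i\rangle$ over $N\setminus Y$, for $i=0,\dots,r$ with $r\le2$. A relation* satisfies *the rule if, for every $D\subseteq Y$, it contains $\langle a_0,b_0\mid C_0D\rangle$ whenever it contains $\langle a_i,b_i\mid C_iD\rangle$ for $i=1,\dots,r$. The* width *of the rule is $|Y|$, and its* spread *is $\sum_{i\ge1}|C_i\triangle C_0|$.*

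*A set $K$ of elementary triplets* expresses*, over $N$, the class $\{R|_N: R\text{ closed},\ K\subseteq R\}$. It expresses a rule if this class consists of exactly the relations over $N$ satisfying the rule.*

The class expressed by $K$ has the least member $\widetilde K|_N$, so $K$ is an extended basis for that member.

**Lemma 7** *Let $K_1,\dots,K_t$ express the classes $\mathcal C_1,\dots,\mathcal C_t$ over $N'$, and rename their variables outside $N'$ so that no two of the sets share one. Then, over any $N\subseteq N'$, their union expresses $\{M'|_N:M'\in\bigcap_i\mathcal C_i\}$.*

**Proof** If a closed set $R$ includes every $K_i$, then $R|_{N'}$ lies in every $\mathcal C_i$. Conversely, let $M'\in\bigcap_i\mathcal C_i$. Choose closed sets $R_i\supseteq K_i$ that restrict to $M'$ and mention only $N'$ and the variables of $K_i$. By Lemma 4(b), their union is closed and restricts to $M'$. ∎

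We need two ways of adding a variable. In the first, the new variable $v$ behaves as a copy of $b$, but is paired with $a$ only.

**Lemma 8** *Let $M$ be a relation over $N$, let $a,b\in N$ be distinct, and let $v\notin N$. Let $M(a,b;v)$ consist of $M$ and, for $x,y\in N$ and $T\subseteq N$, the triplets*

* *$\langle x,y\mid vT\rangle$ with $b\in xy$ or $\langle x,y\mid bT\rangle\in M$;*
* *$\langle a,v\mid T\rangle$ with $b\in T$ or $\langle a,b\mid T\rangle\in M$.*

*Then $M(a,b;v)$ is closed.*

**Proof** Instances not mentioning $v$ are instances for $M$. Those with $v$ in the context amount to instances for $M_b\oplus b$, where $M_b$ is the closed set of all $\langle x,y\mid T\rangle$ over $N\setminus b$ with $\langle x,y\mid bT\rangle\in M$.

The only pair containing $v$ is $av$, so there remain the instances $(a;v,x\mid T)$. If $x=b$ or $b\in T$, both sides say that $\langle a,x\mid T\rangle\in M$. Otherwise the two sides are those of $(a;b,x\mid T)$ for $M$. ∎

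**Lemma 9** *Let $P$ be a relation over $Xv$, with $v\notin X$, in which $v$ occurs in no pair. Let $E\subseteq X$, and let $\mathcal F$ be a family of subsets of $X$ that is invariant under adding and removing elements of $E$. For a new variable $u$, the following set is closed:*
$$P\cup P^u\cup\{\langle u,v\mid T\rangle:T\in\mathcal F\}\cup\{\langle u,x\mid T\rangle:x\in E,\ T\subseteq Xv\setminus x\}.$$

**Proof** Instances in which $u$ is not active amount to instances for $P$. Given the available pairs, three types remain, with $x,x'\in E$ and $y\in X$. In $(u;x,x'\mid T)$ both sides hold. In $(u;x,v\mid T)$ the sides say that $xT\in\mathcal F$ and that $T\in\mathcal F$, which are equivalent. In $(x;u,y\mid T)$ both sides say that $\langle x,y\mid T\rangle\in P$. ∎

The next lemma is the central step. To obtain $\langle a,b\mid CD\rangle$ for all $D\subseteq Y$, one could use $\langle a,bY\mid C\rangle$, but this would also make $a$ independent of each $y\in Y$. We instead state such a triplet for an auxiliary pair $uv$, conditional on further auxiliary variables $w_j$. The wanted triplets can shed every $w_j$ from their conditioning sets, while an unwanted triplet with pair $uy_j$ can never shed $w_j$.

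**Lemma 10** *A rule of width $m$ without premises is expressed by at most $2m^2+3m+3$ elementary triplets.*

**Proof** Let the rule demand $\langle a,b\mid S\rangle$ for all $S$ in $\mathcal F=\{CD:D\subseteq Y\}$, where $Y=\{y_1,\dots,y_m\}$. Take new variables $u,v,w_1,\dots,w_m$, and put $W_j=\{w_1,\dots,w_j\}$, $W=W_m$ and $X=CY$. Let $K$ be the union of the standard bases of
$$[b,aY\mid vC],\qquad[a,vY\mid uC],\qquad[u,vY\mid CW],\tag{1}$$
$$[w_j,\,vY\setminus y_j\mid CW_{j-1}],\qquad[w_j,\,vY\setminus y_j\mid y_jCW_{j-1}]\qquad(j=1,\dots,m).\tag{2}$$
This set has the stated size.

*The rule is enforced.* Let $R\supseteq K$ be closed, and let $S\in\mathcal F$. By (1), $\langle v,u\mid SW\rangle\in R$. By (2), $\langle v,w_j\mid SW_{j-1}\rangle\in R$, whether or not $y_j\in S$. The instances $(v;w_j,u\mid SW_{j-1})$, for $j=m,\dots,1$, thus give $\langle v,u\mid S\rangle\in R$. By (1) again, $R$ contains $\langle v,a\mid uS\rangle$ and $\langle a,b\mid vS\rangle$. The instances $(v;u,a\mid S)$ and $(a;v,b\mid S)$ now give $\langle v,a\mid S\rangle$ and then $\langle a,b\mid S\rangle$.

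*Nothing else is enforced.* Let $M$ be a relation over $N$ satisfying the rule. We construct a closed set that includes $K$ and restricts to $M$, as the union of two parts.

Put $M^+=M(a,b;v)$ and $P=M^+|_{Xv}$. Since $a\notin X$, the variable $v$ is in no pair of $P$. The first part is the following set over $Nuv$:
$$R_1=M^+\cup(P\oplus a)^u\cup\{\langle u,v\mid S\rangle,\ \langle u,v\mid aS\rangle:S\in\mathcal F\}.$$
It restricts to $M$ and includes the first two sets of (1). Instances in which $u$ is not active are covered by Lemmas 8 and 4(a). The only pairs containing $u$ or $v$ are $uv$ and $av$, so there remain the instances $(v;u,a\mid T)$. Both sides fail if $T\notin\mathcal F$. Both hold if $T\in\mathcal F$, because then $\langle a,b\mid T\rangle\in M$ and hence $\langle a,v\mid T\rangle\in M^+$. So $R_1$ is closed. Its restriction to $Xuv$ is
$$Q=P\cup P^u\cup\{\langle u,v\mid S\rangle:S\in\mathcal F\}.$$

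For the second part, let $Q'$ be $Q$ together with all elementary triplets over $Xuv$ that have a pair $uy_j$. By Lemma 9 with $E=Y$, the set $Q'$ is closed. Let $B_j$ consist of all elementary triplets over $XuvW$ except

* those with pair $uw_j$ or $y_jw_j$, and
* the triplets $\langle u,y_j\mid T\rangle$ with $w_j\notin T$.

The set $B_j$ is closed. Indeed, an instance involving $uw_j$ or $y_jw_j$ fails on both sides. In any other instance involving $uy_j$, the variable $w_j$ is not active, so each side holds exactly when $w_j$ is in the context. In all remaining instances both sides hold. Consequently,
$$R_2=(Q'\oplus W)\cap B_1\cap\dots\cap B_m$$
is closed. It includes the third set of (1), in which every conditioning set includes $W$. It also includes the sets (2), whose pairs are $w_jv$ and $w_jy_i$ with $i\neq j$. Finally, among the triplets over $Xuv$, the sets $B_j$ exclude exactly those with a pair $uy_j$, so that $R_2|_{Xuv}=Q$.

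By Lemma 4(b), $R_1\cup R_2$ is the required set. ∎

**Lemma 11** *A rule $\langle a,b\mid CD\rangle\Rightarrow\langle a',b'\mid CD\rangle$ of width $m$, with $a,b,a',b'$ distinct, is expressed by $O((m+1)^2)$ elementary triplets.*

**Proof** Let $\mathcal F=\{CD:D\subseteq Y\}$ and take new variables $u,v,v'$. Consider the five rules without premises that demand, for all $S\in\mathcal F$,
$$\langle a,v\mid bS\rangle,\quad\langle v,u\mid aS\rangle,\quad\langle u,v'\mid vS\rangle,\quad\langle v',a'\mid uS\rangle,\quad\langle a',b'\mid v'S\rangle.\tag{3}$$
By Lemmas 7 and 10, it suffices to show that the restrictions to $N$ of the relations satisfying (3) are exactly the relations satisfying the given rule.

From $\langle a,b\mid S\rangle$ and (3) we derive, in turn, the triplets with conditioning set $S$ and pairs $av$, $vu$, $uv'$, $v'a'$ and $a'b'$. So the rule is enforced.

Conversely, let $M$ satisfy the rule, and put $\mathcal G=\{S\in\mathcal F:\langle a,b\mid S\rangle\in M\}$. The set $M(a,b;v)\cup M(a',b';v')$ is closed by Lemmas 8 and 4(b), and contains the first and last triplets of (3). Add the middle three triplets of (3) for all $S\in\mathcal F$, and add for all $S\in\mathcal G$
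$$\langle u,v\mid S\rangle,\quad\langle u,v'\mid S\rangle,\quad\langle v,a\mid uS\rangle,\quad\langle u,v\mid v'S\rangle,\quad\langle u,v'\mid a'S\rangle .$$
All added triplets mention $u$, so only instances mentioning $u$ need checking. If $u$ is in the context, both sides fail, since the only available pairs $av$ and $a'v'$ are disjoint. If $u$ is active, the instance is one of
$$(v;a,u\mid T),\qquad(u;v,v'\mid T),\qquad(v';u,a'\mid T).$$
On each side of each of these, the second triplet requires $T\in\mathcal F$, and the side then holds exactly when $T\in\mathcal G$. For the right side of the last instance we use that $T\in\mathcal G$ implies $\langle a',b'\mid T\rangle\in M$, so that $\langle a',v'\mid T\rangle$ is present. The resulting set is thus closed, satisfies (3) and restricts to $M$. ∎

**Proposition 12** *Every rule of width $m$ and spread $d$ is expressed by $O((d+1)(m+1)^2)$ elementary triplets, which can be constructed from the rule in polynomial time.*

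**Proof** Rules without premises were treated in Lemma 10. In the other cases we reduce to rules already treated and apply Lemma 7. Given a relation $M$ satisfying the rule, we write $\mathcal G_i=\{D\subseteq Y:\langle a_i,b_i\mid C_iD\rangle\in M\}$.

*One premise.* Let $E=C_0\triangle C_1=\{x_1,\dots,x_d\}$. Transform $C_1$ into $C_0$ by adding or removing $x_i$ in step $i$, and let $T_i$ be the smaller of the two sets in that step. With new variables $u,v$, take the two rules
$$\langle a_1,b_1\mid C_1D\rangle\Rightarrow\langle u,v\mid C_1D\rangle,\qquad\langle u,v\mid C_0D\rangle\Rightarrow\langle a_0,b_0\mid C_0D\rangle,$$
to which Lemma 11 applies, and the $2d$ rules demanding $\langle u,x_i\mid T_iD\rangle$ and $\langle u,x_i\mid vT_iD\rangle$. Under the latter, the instance $(u;x_i,v\mid T_iD)$ makes $\langle u,v\mid T_iD\rangle$ and $\langle u,v\mid x_iT_iD\rangle$ equivalent. The given rule is therefore enforced.

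Conversely, apply Lemma 9 with $P=M$, $X=N$ and $\mathcal F=\{T\subseteq N:T\cap Y\in\mathcal G_1\}$, which is allowed since $E\cap Y=\varnothing$. The resulting relation restricts to $M$ and satisfies all $2d+2$ rules.

*Two premises.* With new variables $c,u,v$, take the rules
$$\langle a_1,b_1\mid C_1D\rangle\Rightarrow\langle c,u\mid C_0D\rangle,\qquad\langle a_2,b_2\mid C_2D\rangle\Rightarrow\langle c,v\mid uC_0D\rangle,$$
$$\langle c,v\mid C_0D\rangle\Rightarrow\langle a_0,b_0\mid C_0D\rangle .$$
Their total spread is $d+1$, and they enforce the given rule through $(c;u,v\mid C_0D)$.

Conversely, add to $M$ the triplets $\langle c,u\mid C_0D\rangle$ for $D\in\mathcal G_1$, the triplets $\langle c,v\mid uC_0D\rangle$ for $D\in\mathcal G_2$, and both $\langle c,v\mid C_0D\rangle$ and $\langle c,u\mid vC_0D\rangle$ for $D\in\mathcal G_1\cap\mathcal G_2$. The only new instances are the $(c;u,v\mid T)$. Each side of these holds exactly when $T=C_0D$ with $D\in\mathcal G_1\cap\mathcal G_2$. The result is closed, satisfies the three rules and restricts to $M$. ∎

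Before turning to sizes, we determine which classes can be expressed at all. The *complete* relation is the one containing every elementary triplet.

**Theorem 13** *A class of relations over $V$ is expressed by some set $K$ if and only if it contains the complete relation and is closed under intersection. In that case, for every set $H$ of elementary triplets over $V$, the closure of $H\cup K$ restricts to the least member of the class that includes $H$.*

**Proof** The conditions are necessary because restriction commutes with intersection and preserves completeness.

A class meeting them is defined by the implications $t_1,\dots,t_r\Rightarrow t$ between elementary triplets that hold in all its members. For $r\le2$ these are rules of width zero. For $r>2$, take triplets $e_i=\langle p_i,q_i\mid\varnothing\rangle$ on new variables, and use the rules $t_1\Rightarrow e_1$, then $e_{i-1},t_i\Rightarrow e_i$ for $1<i\le r$, and finally $e_r\Rightarrow t$. These enforce the implication. A relation satisfying the implication extends to one satisfying the rules by adding those $e_i$ for which it contains $t_1,\dots,t_i$. Proposition 12 and Lemma 7 now give $K$.

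The last claim is immediate from Definition 6. ∎

**Example 2** A *graphoid* is a relation satisfying all rules
$$\langle c,x\mid yD\rangle,\ \langle c,y\mid xD\rangle\Rightarrow\langle c,x\mid D\rangle,\qquad D\subseteq V\setminus cxy$$
(see [18]). There are $O(n^3)$ such rules, each of spread two. A single set of $O(n^5)$ triplets, added to any starting set over $V$, thus makes the semi-graphoid axioms produce exactly its graphoid closure on $V$. □

## 5. Minimum Extended Bases in General

We now let the rules of Section 4 carry out a computation. Simulating machines by Horn rules is a standard technique [6], which Proposition 12 makes available for bases.

The *code* of a triplet $t=\langle a,b\mid S\rangle$ over $V$ is the word $\mathrm{code}(t)$ of length $n$ with $*$ in positions $a$ and $b$, with $1$ in the positions of $S$, and with $0$ elsewhere.

**Lemma 14** *Fix a language $L$ decidable in time $2^{O(\ell)}$ on words of length $\ell$. For a binary string $z$, let $H_z$ be the set of elementary triplets $t$ over $V$ with $\mathrm{code}(t)\#z\in L$, and put $\ell=n+1+|z|$. Then the closure of $H_z$ has an extended basis of size $O(\ell^3+n^4)$, which can be constructed in time polynomial in $\ell$.*

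**Proof** By the theorem of Chandra, Kozen and Stockmeyer [5], a language decidable in time $2^{O(\ell)}$ is accepted by an alternating Turing machine in space $O(\ell)$. We fix such a machine for $L$ in the usual normal form. It has one tape, initially holding the input, and stays within the first $s=O(\ell)$ cells. Each state is accepting, rejecting, existential or universal, and the last two kinds have two, possibly equal, moves per symbol. The accepting configurations form the least set that contains those in an accepting state, the existential ones with an accepting successor, and the universal ones with both successors accepting.

Take a variable $x_{i,\gamma}$ for each cell $i\le s$ and tape symbol $\gamma\ne0$, and a variable $h_{i,q}$ for each cell $i$ and state $q$. For $i\le n$, identify $x_{i,1}$ with the variable $i\in V$. A configuration is encoded by the variables $x_{i,\gamma}$ for the nonzero symbols on its tape, together with the variable $h_{i,q}$ for its head position and state. Take four more variables $p,p',g,g'$.

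Fix a cell $i$, a state $q$ and a symbol $\gamma$, and let $Y$ consist of all $x_{j,\delta}$ with $j\neq i$. A configuration scanning $\gamma$ in cell $i$ in state $q$ is encoded by $C_0D$ for some $D\subseteq Y$, and its successors are encoded by $C_1D$ and $C_2D$. The sets $C_0,C_1,C_2$ have at most two elements each and depend only on $i,q,\gamma$. Writing $\alpha(T)$ for $\langle p,p'\mid T\rangle$, we impose the *machine rules*

* $\alpha(C_0D)$, if $q$ is accepting;
* $\alpha(C_1D)\Rightarrow\alpha(C_0D)$ and $\alpha(C_2D)\Rightarrow\alpha(C_0D)$, if $q$ is existential;
* $\alpha(C_1D),\alpha(C_2D)\Rightarrow\alpha(C_0D)$, if $q$ is universal.

Rules involving a move outside the $s$ cells are omitted, as such moves do not occur on our inputs. Let $\mathcal A$ be the family of sets $T$ for which $\alpha(T)$ follows by the machine rules alone. If the conclusion of a rule encodes a configuration, then its premises encode successors of that configuration. By induction, therefore, an initial configuration is encoded by a member of $\mathcal A$ exactly when it is accepting.

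Let $C_z$ encode the initial head position and state, and the initial contents of cells $n+1,\dots,s$. We further impose
$$\alpha(C_zD)\Rightarrow\langle g,g'\mid D\rangle,\qquad D\subseteq\{x_{i,1},x_{i,*}:i\le n\},\tag{4}$$
and, for each pair $ab$ in $V$,
$$\langle g,g'\mid x_{a,*}x_{b,*}D\rangle\Rightarrow\langle a,b\mid D\rangle,\qquad D\subseteq V\setminus ab.\tag{5}$$
Note that $C_zx_{a,*}x_{b,*}D$ encodes the initial configuration on input $\mathrm{code}(\langle a,b\mid D\rangle)\#z$.

Every relation satisfying all these rules thus contains the triplets $\alpha(T)$ with $T\in\mathcal A$, their consequences under (4), and the closure of $H_z$. The union of these three sets is itself closed, since the pairs $pp'$ and $gg'$ meet no other pair. It also satisfies all the rules. It is therefore the least relation doing so, and its restriction to $V$ is the closure of $H_z$.

By Proposition 12 and Lemma 7, the rules yield an extended basis. There are $O(\ell)$ machine rules, of width $O(\ell)$ and bounded spread, which take $O(\ell^3)$ triplets. Rule (4) takes $O(\ell n^2)$ triplets, and the rules (5) take $O(n^4)$ in all. ∎

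We can now state the main result.

**Theorem 15** *There are constants $c_1,c_2>0$, depending only on $U$, such that every relation $M$ over $n\ge3$ variables satisfies*
$$c_1\sqrt{\mathrm{Kt}(M)}\ \le\ n+\beta^*(M)\ \le\ c_2\big(\mathrm{Kt}(M)^3+n^4\big).$$
*In particular, a family of relations has extended bases of size polynomial in $n$ if and only if its tables are produced by programs of polynomial length in time $2^{\mathrm{poly}(n)}$.*

**Proof** The first inequality is Proposition 5. For the second, let $L$ consist of the words $\mathrm{code}(t)\#1^k0\pi$ such that $U$, run on $\pi$, halts within $2^k$ steps and outputs a table of the appropriate length whose bit for $t$ is $1$. This language is decidable in time $2^{O(\ell)}$.

Choose $\pi$ and $k$ attaining $\mathrm{Kt}(M)$, and put $z=1^k0\pi$. Then $H_z=M$, and $\ell=n+2+\mathrm{Kt}(M)=O(\mathrm{Kt}(M))$. Lemma 14 gives the bound. ∎

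Since $n\le\mathrm{Kt}(M)$, the upper bound is $O(\mathrm{Kt}(M)^4)$. For the relations of Example 1, auxiliary variables reduce the basis from exponentially many triplets to $O(n^4)$. The theorem also applies to relations specified by arbitrary real numbers.

**Corollary 16** *(a) The separation relation of any undirected graph, chain graph or ancestral graph on $n$ vertices has an extended basis of size $O(n^6)$.*

*(b) The independence relation of any regular Gaussian distribution on $n$ variables has an extended basis of size $O(n^9)$.*

**Proof** A graph takes $O(n^2)$ bits and separation is tested in polynomial time. So $\mathrm{Kt}=O(n^2)$ in (a).

In (b), the triplet $\langle a,b\mid S\rangle$ holds exactly when the minor $\det\Sigma_{aS,bS}$ of the covariance matrix vanishes. These minors are $2^{O(n)}$ integer polynomials of degree at most $n$ in $O(n^2)$ unknowns. The sign vectors attained by $s$ integer polynomials of degree at most $d\geq2$ in $k$ real unknowns can be listed in time $(sd)^{O(k)}$, times a polynomial in the coefficient length [19]. Here this time is $2^{O(n^3)}$. The relation is determined by a position in the list, so $\mathrm{Kt}=O(n^3)$. ∎

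We conclude the section with the worst case.

**Proposition 17** *The maximum of $\beta^*(M)$ over all relations on $n$ variables is $\Omega(2^{n/2})$ and $O(n^5\,2^{n/2})$.*

**Proof** All $2^{2^{n-2}}$ sets of triplets with one fixed pair are closed. By counting programs, one of them has $\mathrm{Kt}\ge2^{n-2}$. Proposition 5 gives the lower bound.

For the upper bound, fix a relation $M$ and a pair $ab$. Split $V\setminus ab$ into parts $V_1,V_2$ of size at most $n/2$. Take new variables $p,q$ and $Z=\{z_B:B\subseteq V_2\}$. For $A\subseteq V_1$, let $Z_A=\{z_B:\langle a,b\mid AB\rangle\in M\}$. We impose

* the standard basis of $[pV_1,Z\mid\varnothing]$;
* the triplet $\langle p,q\mid AZ_A\rangle$, for each $A\subseteq V_1$;
* the rule $\langle p,q\mid z_BD\rangle\Rightarrow\langle a,b\mid BD\rangle$, with $D\subseteq V_1$, for each $B\subseteq V_2$.

By Proposition 12, this takes $O(n^32^{n/2})$ triplets. The instances $(p;z,q\mid T)$ with $z\in Z$ remove elements of $Z_A$ one at a time. Hence all triplets of $M$ with pair $ab$ are enforced.

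Conversely, view $M$ as a relation over $Vp$. For all $A\subseteq V_1$, add to $M\oplus Z$ the triplets $\langle p,q\mid AZ'\rangle$ with $Z'\subseteq Z_A$ and $\langle p,z\mid qAZ'\rangle$ with $zZ'\subseteq Z_A$. Two types of instance mention $q$. Each side of $(p;z,q\mid T)$ holds exactly when $T=AZ'$ with $zZ'\subseteq Z_A$. Each side of $(p;z,z'\mid qT)$ holds exactly when $T=AZ'$ with $zz'Z'\subseteq Z_A$. We thus have a relation that meets all requirements and restricts to $M$.

By Lemma 7, the union of these constructions over all pairs expresses a class with least member $M$. ∎

The relations in the first part of the proof have $\mathrm{Kt}\ge2^{n-2}$ and $\beta^*=O(n^52^{n/2})$. The exponent $1/2$ in Theorem 15 is therefore optimal.

## 6. Minimum Bases without Auxiliary Variables

We return to the problem of [4]. A starting set of $r$ elementary triplets is itself a basis, and is trivially within a factor $r$ of the minimum. In polynomial time, the exponent of this factor cannot be improved.

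**Theorem 18** *Let $0<\varepsilon<1$. There is no polynomial-time algorithm that, for every set $J$ of $r$ elementary triplets, returns a number between $\beta(\widetilde J)$ and $r^{1-\varepsilon}\beta(\widetilde J)$. In particular, none always returns a basis of size at most $r^{1-\varepsilon}\beta(\widetilde J)$.*

**Proof** By the time hierarchy theorem [8], some binary language $L_0$ is decidable in time $2^{O(\ell)}$ but not in polynomial time. Let $z$ be a string of length $\ell$, and let $V=uvY$ with $u=1$, $v=2$ and $|Y|=\ell$. By Lemma 14, we construct in polynomial time a set $K_0$ whose closure, restricted to $V$, equals $\{\langle u,v\mid D\rangle:D\subseteq Y\}$ if $z\in L_0$ and is empty otherwise.

Take new variables $a,b$. Let $K$ be $K_0$ together with the standard bases of $[a,vY\mid u]$ and $[b,aY\mid v]$. Put $k=|K|$ and $m=(2k)^{\lceil1/\varepsilon\rceil}+1$, both polynomial in $\ell$. For large $\ell$ we can choose a set $H$ of $m$ triplets $\langle a,b\mid D\rangle$ with $D\subseteq Y$. Let $J=K\cup H$, so that $r\le2m$.

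If $z\in L_0$, the instances $(v;u,a\mid D)$ and $(a;v,b\mid D)$ derive $H$ from $K$. Hence $\beta(\widetilde J)\le k$.

Now let $z\notin L_0$. For any $H'\subseteq H$, consider
$$R(H')=[a,vY\mid u]\cup[b,aY\mid v]\cup H'.$$
The variable $u$ is in no pair of this set, and instances with $u$ in the context concern only its first part. In the other two parts $v$ is in no pair. The remaining instances therefore concern only the second part or only $H'$, which has a single pair. So $R(H')$ is closed.

Neither $R(H')$ nor $\widetilde K_0$ has a triplet over $V$, so $\widetilde K_0\cup R(H')$ is closed by Lemma 4(b). For $H'=H$ this set is $\widetilde J$. Deleting any triplet of $H$ from $\widetilde J$ thus leaves a closed set. Every basis for $\widetilde J$ must then include $H$, and $\beta(\widetilde J)\ge m$.

Since $kr^{1-\varepsilon}\le2km^{1-\varepsilon}<m$, an algorithm as in the statement would decide $L_0$ in polynomial time. ∎

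## 7. Conclusions and Future Work

We have characterised the relations that have concise elementary-triplet bases once auxiliary variables are admitted: they are those of small time-bounded Kolmogorov complexity. The underlying reason is that any further inference rule, in the sense of Definition 6, can be traded for polynomially many triplets. For ordinary bases, the same construction shows that the minimum size cannot be approximated within a factor $r^{1-\varepsilon}$ in polynomial time.

Two questions remain. The exponent in the bound $\beta^*=O(\mathrm{Kt}^4)$ may not be optimal. It cannot be lowered below two, since the complete relation has $\mathrm{Kt}=O(n)$ and needs a triplet for every pair. Also, our extended bases use polynomially many auxiliary variables, and it would be useful to know how few suffice for graphical models.
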